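# A short proof of the detection boundary for sparse binary regression with weakly correlated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the detection boundary of Mukherjee, Pillai and Lin for testing the global null in binary regression with $p$ covariates, a symmetric link and a weakly correlated design. In the sparse regime, when every covariate appears alone in many more than $\log p$ rows, we recover the sharp constant and the optimality of their Higher Criticism Test. The link need only be differentiable at zero. The lower bound follows from Jensen's inequality for relative entropy and one moment of a Bernoulli likelihood ratio, with no truncation, tail estimate or Gaussian approximation. The same entropy inequality controls the nonorthogonal rows under a weaker condition than the original one. It also gives the lower bound in the dense regime, and the nondetectability of sparse signals in nearly orthogonal designs with few replicates. The dense upper bound is recovered with a necessary correction at one endpoint.

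## 1. Introduction

Suppose that $k=p^{1-\alpha}$ of the $p$ coefficients of a regression model are nonzero. How large must they be before a test can detect their presence? For normal means with unit variance and $\alpha>\frac12$, the answer is $\sqrt{2\rho(\alpha)\log p}$, where

$$
\rho(\alpha)=\begin{cases}\alpha-\frac12,& \frac12<\alpha<\frac34,\\[2pt] (1-\sqrt{1-\alpha})^2,&\frac34\le\alpha\le1\end{cases}\tag{1.1}
$$

[Ingster (1997), Donoho and Jin (2004)]. Gaussian linear models were treated by Ingster, Tsybakov and Verzelen (2010) and by Arias-Castro, Candès and Plan (2011).

Mukherjee, Pillai and Lin (2015), hereafter MPL, considered binary responses and the sparse designs of rare variant association studies. Their boundary has two components. Take a one-way layout with $r$ replicates, a smooth symmetric link $\theta$ and $\alpha>\frac12$. If $r\ll\log p$, no signal strength suffices. If $r\gg\log p$, the critical strength is

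$$
\sqrt{\frac{2\rho(\alpha)\log p}{4\theta'(0)^2\,r}},
$$

and a Higher Criticism Test attains it. Their Theorem 7.4 establishes the sharp result for weakly correlated designs, which allow unequal replication and some nonorthogonal rows. A simpler proof of that theorem is the main purpose of this paper.

MPL base their lower bounds on the second moment of an integrated likelihood ratio, and obtain the sharp boundary using the strong embedding of Komlós, Major and Tusnády (1975). Even for Gaussian data, the second moment must be truncated to reach (1.1) when $\alpha>\frac34$. Another route goes through the asymptotics of the Hellinger distance [Cai and Wu (2014)], which Kotekal (2021) derives from a large deviation principle for the log-likelihood ratio. Kipnis (2021) gives a general treatment based on moderate deviations, and Chan (2023) covers exponential families with $r$ proportional to $\log p$. These results concern independent observations from mixtures. To use them here, one would still have to verify their hypotheses, pass to a prescribed number of signals, deal with the nonorthogonal rows and bound the worst-case risk of the particular test of MPL.

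Our proof is direct and rests on three observations.

First, place one signal in each of $k$ groups of about $p^\alpha$ columns. Jensen's inequality then bounds the relative entropy of the alternative by an expectation involving a single column. For any $s\in(1,2]$, the $s$th moment of that column's likelihood ratio turns this into the bound

$$
p^{\,1-\alpha s+s(s-1)\tau+o(1)},
$$

where $\tau$ is the signal strength on the scale of (1.1). The choice $s=\min(2,\tau^{-1/2})$ gives both branches of (1.1).

Second, the nonorthogonal rows add at most their prior average information to the relative entropy. Random signs cancel all cross terms in the resulting quadratic bound, so correlations between columns never have to be analyzed.

Third, the same $s$ identifies a threshold at which Higher Criticism succeeds. Only one binomial tail has to be bounded from below, and a change of measure does this in a few lines.

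The devices themselves are known. The Jensen step comes from the theory of channel resolvability, where it appears as equation (9) of Hou and Kramer (2013). The use of fractional moments to bound such entropies is due to Hayashi (2006, 2011). Takeuchi (2026) uses a related Jensen step, followed by truncation, in sparse Gaussian estimation. Priors with one signal per group and lower bounds by change of measure are classical. The threshold and the Chebyshev analysis of Higher Criticism follow Donoho and Jin (2004) and Arias-Castro, Candès and Plan (2011). Our contribution is to show that these devices suffice for the full theorem of MPL.

Section 2 sets up the problem, and Sections 3 and 4 describe the designs and the tests. Section 5 states the results, which are discussed in Section 6. Complete proofs are in the Appendix.

## 2. Preliminaries

We observe independent $y_1,\dots,y_n\in\{0,1\}$ with

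$$
\mathbb P_\beta(y_i=1)=\theta(\mathbf x_i^t\beta).
$$

Here $\mathbf x_i^t$ is row $i$ of a deterministic $n\times p$ matrix $\mathbf X$, and $\theta$ is a fixed distribution function satisfying $\theta(z)+\theta(-z)=1$. Fix $\alpha\in(0,1]$ and put $k=\lceil p^{1-\alpha}\rceil$. Let $\Theta_k^A$ consist of the vectors with at least $k$ nonzero coordinates, all of absolute value at least $A$. We test $H_0:\beta=0$ against $H_1:\beta\in\Theta_k^A$, with risk

$$
\operatorname{Risk}(\mathsf T)=\mathbb P_0(\mathsf T=1)+\sup_{\beta\in\Theta_k^A}\mathbb P_\beta(\mathsf T=0).
$$

As $p\to\infty$, a sequence of tests is *asymptotically powerful* if its risk tends to $0$. It is *asymptotically powerless* if its risk has lower limit at least $1$.

Write $K(P\|P')=\int\log(dP/dP')\,dP$ for relative entropy. We use its chain rule, its convexity and the following two textbook inequalities [Cover and Thomas (2006)]. If $\pi$ is a prior on $\Theta_k^A$ and $\mathbb P_\pi=\int\mathbb P_\beta\,d\pi(\beta)$, Pinsker's inequality gives

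$$
\operatorname{Risk}(\mathsf T)\ge\mathbb P_0(\mathsf T=1)+\mathbb P_\pi(\mathsf T=0)\ge1-\sqrt{K(\mathbb P_\pi\|\mathbb P_0)/2}.\tag{2.1}
$$

For any event $B$, the data processing inequality and the bound $\log 2$ on binary entropy give

$$
P(B)\log\frac1{P'(B)}\le K(P\|P')+\log2.\tag{2.2}
$$

### 2.1. Notation

The relations $a\ll b$, $a\lesssim b$ and $a\asymp b$ mean $a=o(b)$, $a=O(b)$ and $a\lesssim b\lesssim a$. Expectation under a prior is written $\pi[\cdot]$, and $0\log0=0$. A *sign* is a random variable with values in $\{-1,1\}$. Set

$$
\eta_i=2y_i-1,\qquad\delta(z)=2\theta(z)-1.
$$

The function $\delta$ is odd and nondecreasing, and the $\eta_i$ are independent signs with means $\delta(\mathbf x_i^t\beta)$. If $\theta$ is differentiable at $0$, then, because $|\delta|\le1$, there is a constant $C$ such that

$$
\delta(z)=2\theta'(0)z+o(z)\ \text{ as }z\to0,\qquad|\delta(z)|\le C|z|\ \text{ for all }z.\tag{2.3}
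$$

## 3. Design matrices

Let $\Omega_j$ be the set of indices $i$ for which $\mathbf x_i$ is the $j$th standard basis vector. Put

$$
r_j=|\Omega_j|,\qquad r_*=\min_jr_j,\qquad r^*=\max_jr_j.
$$

The rows in $\Omega=\bigcup_j\Omega_j$ form the orthogonal part of $\mathbf X$. The other $n_*$ rows form a matrix $\mathbf G$, and $\|\mathbf G\|_F^2$ denotes the sum of its squared entries.

**Definition 3.1** (MPL). The matrix $\mathbf X$ is a *Weakly Correlated Design* with parameter $\gamma$ if its entries are binary, each row has at most $Q$ nonzero entries, and $n_*Q^2/r^*\ll\gamma$. It is an $\mathrm{ANOVA}(r)$ design if $n_*=0$ and $r_*=r^*=r$.

We need only the following consequence of the definition:

$$
\|\mathbf G\|_F^2\le n_*Q^2\ll r^*\gamma.\tag{3.1}
$$

The results below are therefore stated directly in terms of $\mathbf G$, whose entries may be any real numbers.

## 4. Tests

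Both tests are those of MPL. They use the independent standardized counts

$$
U_j=\frac{\sum_{i\in\Omega_j}y_i-r_j/2}{\sqrt{r_j/4}}=\frac1{\sqrt{r_j}}\sum_{i\in\Omega_j}\eta_i,
$$

which satisfy $\mathbb E_\beta U_j=\sqrt{r_j}\,\delta(\beta_j)$ and $\operatorname{Var}_\beta U_j\le1$.

### 4.1. The Generalized Likelihood Ratio Test

The GLRT with cutoff $c_p$ rejects when $\sum_jU_j^2>p+c_p\sqrt{2p}$.

### 4.2. The Higher Criticism Test

Let $N(u)=\#\{j:|U_j|>u\}$ and fix $\varepsilon>0$. The test rejects when

$$
\max_{u\in[1,\sqrt{3\log p}]\cap\mathbb N}\frac{N(u)-\mathbb E_0N(u)}{\sqrt{\operatorname{Var}_0N(u)}}>(1+\varepsilon)\log p.\tag{4.1}
$$

The denominators are positive once $r_*>3\log p$. The test does not depend on $\alpha$, $A$ or $\theta$.

## 5. Detection boundary and asymptotic analysis

### 5.1. Dense regime ($\alpha\le\frac12$)

In this regime two replicates per covariate suffice to give the Gaussian rate, except at the endpoint discussed in Remark 5.2.

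**Theorem 5.1.** *Let $\alpha\le\frac12$ and $r_*\ge2$, and let $\theta$ be differentiable at $0$.*

1. *If $A^2\ll\sqrt p/(kr^*)$ and $\|\mathbf G\|_F^2\lesssim r^*\sqrt p$, every sequence of tests is asymptotically powerless.*
2. *If $\theta'(0)>0$ and $\Lambda_p:=kr_*\min(A^2,1)/\sqrt p\to\infty$, the GLRT with $1\ll c_p\ll\Lambda_p$ is asymptotically powerful, for any $\mathbf G$.*

**Remark 5.2.** This corresponds to Theorems 6.5 and 7.1 of MPL. They take $\gamma=p^{1/2-\alpha}$, so our condition on $\mathbf G$ follows from (3.1). If $\alpha<\frac12$ or $r_*\to\infty$, then $\Lambda_p\to\infty$ is equivalent to their condition $A^2\gg\sqrt p/(kr_*)$. At $\alpha=\frac12$ their condition alone is insufficient. For an $\mathrm{ANOVA}(r)$ design with $r$ fixed, no test is then asymptotically powerful, however large $A$ is. This is proved in Section A.4.

### 5.2. Sparse regime ($\alpha>\frac12$)

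The first component of the boundary concerns replication. It requires no smoothness of the link.

**Theorem 5.3.** *Let $\alpha>\frac12$, and suppose that $\mathbf G$ has $o(p)$ nonzero columns. If $2^{r^*}\ll p^{2\alpha-1}$, and in particular if $r^*\ll\log p$, every sequence of tests is asymptotically powerless, for any $A$.*

The second component is the sharp signal strength. This is the main theorem.

**Theorem 5.4.** *Let $\frac12<\alpha\le1$ and $r_*\gg\log p$, and let $\theta$ be differentiable at $0$. Fix $t>0$ and put $\tau=4\theta'(0)^2t$.*

1. *Let $A=\sqrt{2t\log p/r^*}$ and $\|\mathbf G\|_F^2\ll r^*p^\alpha/\log p$. If $\tau<\rho(\alpha)$, every sequence of tests is asymptotically powerless.*
2. *Let $A=\sqrt{2t\log p/r_*}$. If $\tau>\rho(\alpha)$, the Higher Criticism Test (4.1) is asymptotically powerful, for any $\mathbf G$.*

**Remark 5.5.** Theorem 5.3 contains Theorems 6.6 and 7.2 of MPL. Theorem 5.4 contains their Theorems 6.8, 6.10 and 7.4, whose constant $\rho^*_{\mathrm{binary}}(\alpha)$ equals $\rho(\alpha)/(4\theta'(0)^2)$. They assume two continuous derivatives of $\theta$ near $0$ and $\gamma=\log p$. By (3.1), we may take $\gamma=p^\alpha/\log p$.

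Their statements for binomial proportions follow by taking an ANOVA design and letting $\theta$ be the uniform distribution function on $[-\frac12,\frac12]$. The alternative there has exactly $k$ signals, as do all our priors.

## 6. Discussion

All three lower bounds come from one inequality, Lemma A.1. The sharp one involves no tail probabilities. The change in the form of (1.1) at $\alpha=\frac34$ occurs where the moment order $\tau^{-1/2}$ meets the constraint $s\le2$.

The first parts of Theorems 5.1 and 5.4 also hold for the Bayes risk under the prior of MPL, which has a uniformly chosen support of size $k$ and independent fair signs. That prior is the average of our priors over all choices of the groups. Bayes risk is linear in the prior, and our bounds do not depend on the choice of groups.

As in MPL, the two parts of Theorem 5.4 match when $r^*/r_*\to1$. We have not revisited their additional results on general sparse designs (their Section 3), the identity design or the Max Test.

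## Appendix: Proofs

### A.1. An entropy inequality

Take disjoint sets $J_1,\dots,J_k$ of $m$ columns each. Under the prior $\pi$, one index is drawn uniformly from each set and given the coefficient $A$ or $-A$ with equal probability. All these choices are independent, and the other coefficients are zero. Thus $\pi$ is supported on $\Theta_k^A$. Put $d=\delta(A)$ and

$$
\ell_j=\frac12\prod_{i\in\Omega_j}(1+d\eta_i)+\frac12\prod_{i\in\Omega_j}(1-d\eta_i).
$$

This is the likelihood ratio of the responses in $\Omega_j$ when column $j$ carries a signal. Under $\mathbb P_0$ the $\ell_j$ are independent with mean $1$.

**Lemma A.1.** *With $R=\sum_{i\notin\Omega}\pi[\delta(\mathbf x_i^t\beta)^2]$,*

$$
K(\mathbb P_\pi\|\mathbb P_0)\le k\max_j\mathbb E_0\Big[\ell_j\log\Big(1+\frac{\ell_j-1}m\Big)\Big]+R.\tag{A.1}
$$

*If $\theta$ is differentiable at $0$, then $R\le C^2A^2\|\mathbf G\|_F^2/m$.*

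*Proof.* Let the superscripts $\Omega$ and $\mathbf G$ denote the laws of the responses in the two parts of the design. Under $\mathbb P_\pi$, given the responses in $\Omega$, the others follow the posterior mixture of the laws $\mathbb P_\beta^{\mathbf G}$. The posterior averages to the prior, so the chain rule and convexity give

$$
K(\mathbb P_\pi\|\mathbb P_0)\le K(\mathbb P_\pi^\Omega\|\mathbb P_0^\Omega)+\pi\big[K(\mathbb P_\beta^{\mathbf G}\|\mathbb P_0^{\mathbf G})\big].
$$

Since $\log(1\pm x)\le\pm x$, a sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. The last term is therefore at most $R$.

The likelihood ratio of $\mathbb P_\pi^\Omega$ to $\mathbb P_0^\Omega$ is $\prod_{a=1}^kL_a$, where $L_a=m^{-1}\sum_{j\in J_a}\ell_j$. By independence,

$$
K(\mathbb P_\pi^\Omega\|\mathbb P_0^\Omega)=\sum_a\mathbb E_0[L_a\log L_a]=\frac1m\sum_a\sum_{j\in J_a}\mathbb E_0[\ell_j\log L_a].
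$$

For $j\in J_a$ we have $\mathbb E_0[L_a\mid\ell_j]=1+(\ell_j-1)/m$. Jensen's inequality, applied conditionally on $\ell_j$ in each of the $km$ terms, proves (A.1).

Finally, $\pi[\beta_j\beta_l]=0$ for $j\ne l$, and $\pi[\beta_j^2]\le A^2/m$. Hence $\pi[(\mathbf x_i^t\beta)^2]\le A^2\|\mathbf x_i\|^2/m$, and (2.3) gives the bound on $R$. ∎

By (2.1), each lower bound follows once the right side of (A.1) tends to $0$.

### A.2. Lower bounds in the sparse regime

*Proof of Theorem 5.3.* Choose the groups among the $p-o(p)$ columns in which $\mathbf G$ vanishes, with $m\asymp p^\alpha$. Then $R=0$. Since $\ell_j\le2^{r^*}$ and $\mathbb E_0\ell_j=1$, Lemma A.1 gives

$$
K(\mathbb P_\pi\|\mathbb P_0)\le k2^{r^*}/m\asymp p^{1-2\alpha}2^{r^*},\tag{A.2}
$$

which tends to $0$. ∎

Both parts of Theorem 5.4 use the same two numbers. For $0\le\tau<1$, define

$$
s=\min(2,\tau^{-1/2})\in(1,2],\qquad g=\frac1s+(s-1)\tau-\alpha,\tag{A.3}
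$$

with $s=2$ when $\tau=0$. Then $g+\alpha$ equals $\frac12+\tau$ for $\tau\le\frac14$, and $1-(1-\sqrt\tau)^2$ for $\tau\ge\frac14$. This is the inverse of the increasing function $\rho$. Hence **$g$ has the sign of $\tau-\rho(\alpha)$.**

*Proof of Theorem 5.4, part 1.* Here $\tau<\rho(\alpha)\le1$, so $g<0$. Take $m=\lfloor p/k\rfloor\asymp p^\alpha$. The assumption on $\mathbf G$ gives $R\to0$.

For $x\ge0$ we have $\log(1+x)\le x^{s-1}/(s-1)$, because $(1+x)^{s-1}\le1+x^{s-1}\le\exp(x^{s-1})$. The first term of (A.1) is therefore at most

$$
\frac{km^{1-s}}{s-1}\max_j\mathbb E_0\ell_j^s.
$$

Since $A\to0$, (2.3) gives $d\to0$ and $r^*d^2=(2\tau+o(1))\log p$. By convexity of $x^s$ and Taylor's formula,

$$
\mathbb E_0\ell_j^s\le\Big(\frac{(1+d)^s+(1-d)^s}2\Big)^{r_j}\le\exp\Big\{\Big(\frac{s(s-1)}2+o(1)\Big)r^*d^2\Big\}=p^{s(s-1)\tau+o(1)}.
$$

As $km^{1-s}\asymp p^{1-\alpha s}$, we conclude that

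$$
K(\mathbb P_\pi\|\mathbb P_0)\le p^{1-\alpha s+s(s-1)\tau+o(1)}+R=p^{sg+o(1)}+R\to0.\qquad∎
$$

### A.3. Upper bound in the sparse regime

**Lemma A.2.** *Let $P_\mu$ be the law of $r$ independent signs with mean $\mu/\sqrt r$, and let $U$ be their sum divided by $\sqrt r$. If $0\le\mu\le v<\sqrt r$ and $v>u+1$, then*

$$
\Big(1-\frac1{(v-u)^2}\Big)\log\frac1{P_\mu(U>u)}\le\frac{(v-\mu)^2}{2(1-v^2/r)}+\log2.
$$

*Proof.* Let $f(x)$ be the relative entropy of a sign with mean $x$ with respect to one with mean $\mu/\sqrt r$. Both $f$ and $f'$ vanish at $\mu/\sqrt r$, and $f''(x)=1/(1-x^2)$. Thus

$$
K(P_v\|P_\mu)=rf(v/\sqrt r)\le\frac{(v-\mu)^2}{2(1-v^2/r)}.
$$

Chebyshev's inequality gives $P_v(U>u)\ge1-(v-u)^{-2}$. Now apply (2.2). ∎

*Proof of Theorem 5.4, part 2.* Under $H_0$, each ratio in (4.1) has mean $0$ and variance $1$. By Chebyshev's inequality and a union bound, the type I error is at most $\sqrt{3\log p}/(\log p)^2\to0$. Also, Hoeffding's (1963) inequality $\mathbb P_0(|U_j|>u)\le2e^{-u^2/2}$ gives

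$$
\operatorname{Var}_0N(u)\le\mathbb E_0N(u)\le2pe^{-u^2/2}.\tag{A.4}
$$

Let $\beta\in\Theta_k^A$. All estimates below are uniform in $\beta$. If $\beta_j\ne0$, then

$$
|\mathbb E_\beta U_j|\ge\sqrt{r_*}\,\delta(A)=\sqrt{(2\tau+o(1))\log p}.
$$

Replace $\tau$ by a smaller constant that still exceeds $\rho(\alpha)$, chosen below $1$ if $\alpha<1$. For large $p$ we then have

$$
|\mathbb E_\beta U_j|\ge\mu:=\sqrt{2\tau\log p}\qquad\text{whenever }\beta_j\ne0.
$$

*Case $\alpha<1$.* Take $s$ and $g>0$ from (A.3), and put

$$
u=\lceil s\mu\rceil,\qquad V=p^{1-s^2\tau}.
$$

Since $s^2\tau\le1$, we have $V\ge1$, and $u$ is one of the thresholds in (4.1) for large $p$. The right side of (A.4) is at most $2V$.

Apply Lemma A.2 with $r=r_j$ and $v=u+\sqrt\mu$, noting that $v-u\to\infty$ and $v^2/r_*\to0$. A sum of independent signs is stochastically increasing in their common mean. By this fact and symmetry, every $j$ with $\beta_j\ne0$ satisfies

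$$
\mathbb P_\beta(|U_j|>u)\ge p^{-(s-1)^2\tau-o(1)}\gg2p^{-s^2\tau}\ge\mathbb P_0(|U_j|>u).
$$

There are at least $k$ such indices, and the other $U_j$ have their null laws. Hence

$$
D:=\mathbb E_\beta N(u)-\mathbb E_0N(u)\ge p^{1-\alpha-(s-1)^2\tau-o(1)}=p^{g-o(1)}\sqrt V.
$$

The last equality holds because

$$
1-\alpha-(s-1)^2\tau-g-\frac{1-s^2\tau}2=\frac{(s-2)(1-s^2\tau)}{2s}=0.
$$

For large $p$, the test therefore rejects whenever $N(u)-\mathbb E_0N(u)>D/2$. As $N(u)$ is a sum of independent indicators, $\operatorname{Var}_\beta N(u)\le\mathbb E_\beta N(u)\le D+2V$. By Chebyshev's inequality, the type II error is at most $4(D+2V)/D^2\to0$.

*Case $\alpha=1$.* Now $\tau>1$. Fix $1<\kappa<\min(\tau,\frac32)$ and use the threshold $u=\lceil\sqrt{2\kappa\log p}\rceil$. The right side of (A.4) is at most $2p^{1-\kappa}$, so for large $p$ the test rejects whenever $N(u)\ge1$. Chebyshev's inequality for one signal coordinate gives $\mathbb P_\beta(N(u)=0)\le(\mu-u)^{-2}\to0$. ∎

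### A.4. The dense regime

*Proof of Theorem 5.1.* For part 1, take $m=\lfloor p/k\rfloor$. Then $R\lesssim A^2r^*k/\sqrt p\to0$, and $r^*d^2\ll\sqrt p/k\le1$ by (2.3). Moreover,

$$
\mathbb E_0\ell_j^2=\tfrac12(1+d^2)^{r_j}+\tfrac12(1-d^2)^{r_j}\le\cosh(r^*d^2).
$$

Since $\log(1+x)\le x$, the first term of (A.1) is at most

$$
\frac km\big(\cosh(r^*d^2)-1\big)\lesssim\frac{k^2}p(r^*d^2)^2\to0.
$$

For part 2, write $d_j=\delta(\beta_j)$ and $U_j^2=1+(2/r_j)\sum\eta_i\eta_{i'}$, where the sum is over pairs $i<i'$ in $\Omega_j$. Two products that share exactly one index have covariance $d_j^2-d_j^4$, and products with disjoint indices are independent. Thus $\mathbb E_\beta U_j^2=1+(r_j-1)d_j^2$ and

$$
\operatorname{Var}_\beta U_j^2\le\frac4{r_j^2}\Big\{\binom{r_j}2+r_j(r_j-1)(r_j-2)d_j^2\Big\}\le2+4(r_j-1)d_j^2.
$$

With $D=\sum_j(r_j-1)d_j^2$, the statistic $\sum_jU_j^2$ has mean $p+D$ and variance at most $2p+4D$. Under $H_0$ we have $D=0$, so the type I error is at most $c_p^{-2}$.

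Since $\theta'(0)>0$ and $\delta$ is nondecreasing, $\delta(A)\ge c\min(A,1)$ for some $c>0$. Uniformly over $\Theta_k^A$, it follows that $D\ge\frac12c^2\Lambda_p\sqrt p\gg c_p\sqrt p$. For large $p$, the type II error is then at most $4(2p+4D)/D^2\to0$. ∎

*Proof of the claim in Remark 5.2.* For an $\mathrm{ANOVA}(r)$ design with $r$ fixed and $\alpha=\frac12$, the estimate (A.2) shows that $K(\mathbb P_\pi\|\mathbb P_0)$ is bounded uniformly in $p$ and $A$. By (2.2), no rejection regions $B$ can satisfy both $\mathbb P_\pi(B)\to1$ and $\mathbb P_0(B)\to0$. ∎
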